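\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A sharp inhibition threshold for pulsations in a population of oscillatory and excitable elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Ott-Antonsen equations for pulse-coupled oscillatory and excitable elements with Lorentzian frequencies. Comparing two pulses, O'Keeffe and Strogatz found persistent pulsations only for narrow, inhibitory coupling. We prove that inhibition is necessary for every symmetric unimodal pulse $p(\cos\theta)$ peaked at $\theta=0$: all solutions approach steady states unless the dimensionless coupling obeys $K<-2/\mathrm{Lip}(p)$. For each pulse $(1+\cos\theta)^n$, this is exactly the range of $K$ in which some Lorentzian gives a periodic orbit. Narrowness is not necessary. Stable pulsations are impossible for $n=1$, yet at suitable parameters they occur for every $0<n<1$, for $n=17$, and for all large $n$. Moreover, adding one arbitrarily small harmonic to $1+\cos\theta$ can create arbitrarily many coexisting stable cycles of small amplitude.
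\end{abstract}

\maketitle

\section{Introduction}

In 1987, Kuramoto, Shinomoto, and Sakaguchi \cite{KSS} showed that a population of pulse-coupled excitable elements can support two steady levels of activity. The dynamics of such populations became accessible with the ansatz of Ott and Antonsen \cite{OA}, which was later applied to theta neurons \cite{LBS} and to the Winfree model \cite{PM}.

In 2016, O'Keeffe and Strogatz \cite{OS} used the ansatz to reduce a variant of the 1987 model to a planar flow. They drew its stability diagrams, partly numerically, for two pulses. With the broad pulse $1+\cos\theta$, the only attractors they found were steady states. With the narrow pulse $\delta(\theta)$ and inhibitory coupling, they also found a stable limit cycle. They asked what critical width separates these behaviors, suggesting the family $(1+\cos\theta)^n$ as a test, and they asked what happens if the peak of the pulse is moved.

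Pulse shape has since been explored in related models. Gallego, Montbri\'o, and Paz\'o \cite{GMP} compared several pulses in the Winfree model. J\"uttner, Henriksen, and Martens \cite{JHM} followed the Hopf bifurcations of theta neurons as the pulse narrows. Closest to our subject, Pietras \cite{Pietras} analyzed a three-parameter family of pulses for quadratic integrate-and-fire neurons. He found that its symmetric members need strong inhibition to produce oscillations, whereas skewed ones can do so under excitation. These studies concern particular families of pulses. For the model of Ref.~\cite{OS}, we know of no earlier result that excludes periodic orbits for a general pulse, or that settles the global dynamics even for $1+\cos\theta$.

Our aim is to find out how much of the condition ``narrow and inhibitory'' is needed. We prove a sharp lower bound on the inhibition, valid for all symmetric unimodal pulses, and we construct broad pulses that pulsate. The lower bound comes from lifting the flow to a connection whose curvature has one sign. The holonomy principle that we then apply is known in contact geometry, from the work of Eliashberg and Thurston \cite{ET}. We also borrow a comparison method for Li\'enard equations \cite{Coppel}, and the Bessel function mechanism behind the many cycles of $\ddot x+\epsilon\sin\dot x+x=0$ \cite{HS}. The versions we need are proved below.

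\section{The model}

The population of Ref.~\cite{OS} is
\begin{equation}
\dot\theta_i=\omega_i+b\cos\theta_i+\frac KN\sum_{j=1}^NP(\theta_j),\qquad i=1,\dots,N.
\end{equation}
The $\omega_i$ follow a Lorentzian distribution with center $\mu$ and width $\gamma>0$. The coupling is excitatory if $K>0$ and inhibitory if $K<0$. We choose the unit of time so that $b=1$.

For $N\to\infty$, on the Ott-Antonsen manifold, the order parameter $Z=\langle e^{i\theta}\rangle$ obeys \cite{OS}
\begin{equation}
\dot Z=(-\gamma+iu)Z+\frac i2(1+Z^2),\qquad u=\mu+K\sigma(Z),\qquad |Z|<1.
\label{OA}
\end{equation}
The activity $\sigma$ is the Poisson integral of the pulse:
\begin{equation}
\sigma(e^{-s+i\phi})=\int_{-\pi}^{\pi}\Pi_s(\phi-\theta)P(\theta)\,d\theta,\qquad
\Pi_s(\theta)=\frac1{2\pi}\frac{\sinh s}{\cosh s-\cos\theta}.
\end{equation}
We also write it as $\sigma(s,\phi)$. All our results concern Eq.~\eqref{OA}.

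By a \emph{pulse} we mean either $\delta(\theta)$ or a function $P(\theta)=p(\cos\theta)$, where $p:[-1,1]\to[0,\infty)$ is nondecreasing and nonconstant. Its \emph{steepness} $\Lambda\in(0,\infty]$ is the Lipschitz constant of $p$, with $\Lambda=\infty$ for the delta function. The main examples are
\begin{equation}
P_n(\theta)=(1+\cos\theta)^n,\qquad n>0,
\end{equation}
with the normalization constant absorbed into $K$. They become narrower as $n$ grows. Their steepness is $n2^{n-1}$ for $n\ge1$ and infinite for $n<1$.

\section{Results}

\subsection{Statement of results}

We begin with the lower bound.

\begin{theorem}\label{bound}
(a) Let $P$ be any pulse, let $\mu$ be real, and let $\gamma>0$. If $K\ge0$, or if
\begin{equation}
|K|\Lambda<1+\big(\gamma+\sqrt{1+\gamma^2}\big)^2,
\end{equation}
then every solution of Eq.~\eqref{OA} converges to a fixed point. In particular, a periodic orbit requires $K<-2/\Lambda$.

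(b) For $P=P_n$, with any $n>0$ and any $K<-2/\Lambda$, there are $\mu$ and $\gamma>0$ for which Eq.~\eqref{OA} has a periodic orbit.
\end{theorem}

The activity varies along every periodic orbit. Otherwise that orbit would solve Eq.~\eqref{OA} with $K=0$ and a shifted $\mu$, contrary to (a).

Next we consider stability. A \emph{stable cycle} is an orbitally asymptotically stable periodic orbit. We say that \emph{pulsation is inevitable} if Eq.~\eqref{OA} has exactly one fixed point, that point is a source, all other solutions approach periodic orbits, and at least one of these is a stable cycle.

\begin{theorem}\label{family}
(a) For $P=1+\cos\theta$ and all $K$, $\mu$, and $\gamma>0$, there is at most one periodic orbit. If present, it is hyperbolic and repelling. Every other solution converges to a fixed point.

(b) Let $P=P_n$ with $0<n<1$. For each $K<0$ sufficiently close to zero, there is a $\mu$ such that pulsation is inevitable for all sufficiently small $\gamma>0$.

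(c) For $P=P_{17}$, for $P=P_n$ with $n$ sufficiently large, and for $P=\delta$, there is a stable cycle at some $K<0$, $\mu$, and $\gamma>0$.
\end{theorem}

Thus the ability to pulsate is not monotone in the width. The next result shows that it can also be switched on with almost no change in the pulse.

\begin{theorem}\label{ripple}
For each integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. Let
\begin{equation}
P(\theta)=1+\cos\theta+\eta\,(1+\cos j\theta),\qquad C_\ell\,j^{-4}\le\eta\le j^{-2},
\label{rippled}
\end{equation}
where $j\ge2$ is an integer, and let $K=-2$. Then there is a $\mu$ such that Eq.~\eqref{OA} has at least $\ell$ stable cycles for all sufficiently small $\gamma>0$.
\end{theorem}

Since $|\sin j\theta|\le j|\sin\theta|$, the function \eqref{rippled} is a pulse, with $\Lambda=1+\eta j^2$. Take $\eta=C_\ell j^{-4}$ and let $j\to\infty$. Then $P\to1+\cos\theta$ in $C^3$, and $|K|\Lambda\to2$. So Theorem~\ref{family}(a) extends to no $C^3$ neighborhood of the cosine pulse, and the constant $2$ in Theorem~\ref{bound} cannot be raised even if we demand $\ell$ stable cycles. The cycles we construct are small, with amplitude of order $1/j$.

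Finally, the position of the peak is essential in Theorems~\ref{bound}(a) and \ref{family}(a).

\begin{theorem}\label{shift}
Let $P=1+\cos(\theta-\theta_0)$ with $\sin\theta_0\ne0$, and let $K\ne0$ have either sign. Then there is a $\mu$ such that pulsation is inevitable for all sufficiently small $\gamma>0$.
\end{theorem}

\subsection{The planar system}

Put $Z=x+iy=e^{-s+i\phi}$, $R=|Z|^2$, and $q=1-R$. Equation~\eqref{OA} is real analytic, and gives
\begin{equation}
\dot x=-\gamma x-(u+x)y,\qquad
\dot y=-\gamma y+ux+\tfrac12(1+x^2-y^2),\qquad
\dot q=2\gamma R-yq.
\label{cart}
\end{equation}
Away from the origin it reads
\begin{equation}
\dot s=\gamma-\sinh s\sin\phi,\qquad
\dot\phi=h:=\mu+K\sigma+\cosh s\cos\phi .
\label{polar}
\end{equation}
Since $\dot s>0$ when $\sinh s<\gamma$, all forward limit sets lie in the disk $|Z|\le r_\gamma:=(\gamma+\sqrt{1+\gamma^2})^{-1}$.

The fixed points are the zeros of $h$ on the curve $\sinh s\sin\phi=\gamma$, $0<\phi<\pi$. Along this curve $h$ is analytic and tends to $\pm\infty$ at the ends. Hence there are finitely many fixed points, and a solution whose limit set consists of fixed points converges.

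We need three properties of pulses. First,
\begin{equation}
\sigma(Z)=\Sigma(x,R),\qquad 0\le\Sigma_x\le\Lambda\quad\text{on }\{x^2\le R<1\},
\label{Sigma}
\end{equation}
with $\Sigma$ analytic near this set. To see this, write $\sigma=\mathrm{Re}\,\Phi(Z)$, where $\Phi$ is holomorphic with real Taylor coefficients, and let $\Sigma$ be the average of $\Phi(x\pm\sqrt{x^2-R})$. For $0<\phi<\pi$,
\[
y\Sigma_x=-\sigma_\phi=\int_0^\pi\big[\Pi_s(\phi-\theta)-\Pi_s(\phi+\theta)\big]\,\big(-dP(\theta)\big)\ge0 .
\]
The same formula applied to $\Lambda\cos\theta-P$ gives the upper bound.

Second, $\sigma$ is nondecreasing along the real diameter. Indeed, $\sigma(x)$ is the average of $P(\theta)$ over a uniform angle $\vartheta$, where $\tan(\theta/2)=\frac{1-x}{1+x}\tan(\vartheta/2)$. For $P=\delta$, both properties follow from $2\pi\Sigma=(1-R)/(1-2x+R)$.

Third, for bounded pulses the reflection $\phi\mapsto\pi-\phi$ turns Eq.~\eqref{polar} into the same system with
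\begin{equation}
P(\theta)\mapsto P(0)-P(\pi-\theta),\qquad \mu\mapsto-\mu-KP(0).
\label{mirror}
\end{equation}
The new function is again a pulse, so calculations at $\phi=0$ carry over to $\phi=\pi$.

We also record a criterion that does not require symmetry.

\begin{lemma}\label{source}
Let $P$ be continuous. Suppose that at $\gamma=0$ the vector field has exactly one zero in the closed unit disk, and that this zero is interior and has positive Jacobian determinant. Then for small $\gamma>0$ there is exactly one fixed point. If its trace is positive, pulsation is inevitable.
\end{lemma}

\emph{Proof.} Uniqueness follows from compactness and the implicit function theorem. If the trace is positive, the point is a source, and all other solutions approach periodic orbits by the Poincar\'e-Bendixson theorem. These orbits are nested and their union is compact. If there were infinitely many, analyticity would give one with the identity as its return map. The orbits with that property would fill an open and closed subset of the disk punctured at the source, which is impossible. So there are finitely many. The innermost attracts from inside and the outermost from outside, so one of them attracts from both sides. \hfill$\square$

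\subsection{General pulse}

We now prove Theorem~\ref{bound}(a). Bendixson's criterion does not apply directly, because the pulse contributes the term $K\sigma_\phi$ to the divergence. This term changes sign and can be arbitrarily large. We use a nonlinear substitute, which is a form of the holonomy principle of Ref.~\cite{ET}.

\begin{lemma}\label{holonomy}
Let $\Delta$ be a closed disk. Let $A(x,y,\xi)$ and $B(x,y,\xi)$ be smooth on $\Delta\times\mathbb R$, with $A_\xi$ and $B_\xi$ bounded. Suppose that
\[
\mathcal K:=B_x-A_y+AB_\xi-BA_\xi<0
\]
everywhere. Then no solution of $d\xi=A\,dx+B\,dy$ returns to its initial value after one circuit of a smooth simple closed curve in $\Delta$.
\end{lemma}

\emph{Proof.} The region bounded by the curve is the image of the closed unit disk under an orientation-preserving diffeomorphism. In polar coordinates $(\rho,\tau)$ on that disk, the equation becomes $d\xi=\mathcal A\,d\rho+\mathcal B\,d\tau$, and
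\[
\mathcal B_\rho-\mathcal A_\tau+\mathcal A\mathcal B_\xi-\mathcal B\mathcal A_\xi=J\mathcal K,
\]
where the Jacobian $J$ is positive for $\rho>0$.

Let $\zeta_0(\rho)$ solve $\zeta_0'=\mathcal A(\rho,0,\zeta_0)$, with $\zeta_0(1)$ arbitrary. Let $\xi(\rho,\tau)$ solve $\xi_\tau=\mathcal B$ with $\xi(\rho,0)=\zeta_0(\rho)$. These solutions exist on the whole range because $A_\xi$ and $B_\xi$ are bounded. The defect $e=\xi_\rho-\mathcal A$ satisfies
\[
e_\tau=\mathcal B_\xi e+J\mathcal K,\qquad e(\rho,0)=0,
\]
so $e(\rho,2\pi)<0$ for $\rho>0$. Thus $\zeta_1(\rho)=\xi(\rho,2\pi)$ obeys $\zeta_1'<\mathcal A(\rho,0,\zeta_1)$. Also $\zeta_1(0)=\zeta_0(0)$, since $\mathcal B=0$ at $\rho=0$. By comparison, $\zeta_1(1)<\zeta_0(1)$. \hfill$\square$

\subsubsection{Excluding periodic orbits}

By Eq.~\eqref{cart}, $x\dot y-y\dot x=uR+\frac12x(1+R)$. It follows that every solution satisfies
\begin{equation}
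q\,\dot x=(u+x)\,\dot q-2\gamma\,(x\dot y-y\dot x).
\label{identity}
\end{equation}
The idea is to replace $x$ by an independent variable $\xi$ on the left and in the factor $u+x$, but nowhere else.

For this we must extend $u$. By Eq.~\eqref{Sigma} and the hypothesis on $K$, we can choose $R_0\in(r_\gamma^2,1)$ and $L\in(0,1+1/R_0)$ so that $K\Sigma_x>-L$ on the compact set $\{x^2\le R\le R_0\}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on this set and compactly supported where $K\Sigma_x>-L$. Define
\[
U(\xi,R)=\mu+K\Sigma(0,R)+K\int_0^\xi(\chi\Sigma_x)(\xi',R)\,d\xi'.
\]
Then $U_\xi$ is bounded, $U_\xi\ge-L$, and $U(x,R)=u$ on the disk $\Delta=\{R\le R_0\}$.

Equation~\eqref{identity} now says that $\xi=x$ solves $d\xi=A\,dx+B\,dy$ along trajectories in $\Delta$, where
\begin{equation}
A=xH+\frac{2\gamma y}{q},\qquad B=yH-\frac{2\gamma x}{q},\qquad H=-\frac{2\,[U(\xi,R)+\xi]}{q}.
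\end{equation}
Since $H$ depends on $x$ and $y$ only through $R$, we have $B_x-A_y=-4\gamma/q^2$. Moreover, $AB_\xi-BA_\xi=(yA-xB)H_\xi=2\gamma RH_\xi/q$. Therefore
\begin{equation}
\mathcal K=-\frac{4\gamma}{q^2}\,(1+R+RU_\xi)\le-4\gamma\min\{1,\;1+R_0-LR_0\}<0 .
\label{curv}
\end{equation}
Lemma~\ref{holonomy} rules out periodic orbits.

\subsubsection{Convergence}

To exclude other limit sets, we close up a recurrent trajectory, as is done for Bendixson's criterion in Ref.~\cite{LM}. Suppose a limit set contains a point that is not fixed. Take a flow box in $\Delta$ centered there, with coordinates $(\tau,z)\in[-1,1]^2$ in which trajectories run along the lines $z=\mathrm{const}$ from left to right. Our trajectory crosses the box at successive heights $z_k\to0$.

Follow it from $(1,z_k)$ to $(-1,z_{k+1})$. Close the curve inside the box by the graph $z=z_{k+1}+(z_k-z_{k+1})\chi_1(\tau)$, where $\chi_1$ is smooth, equals $0$ near $-1$, and equals $1$ near $1$. The result is a smooth simple closed curve.

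The planar form $dx-A|_{\xi=x}\,dx-B|_{\xi=x}\,dy$ vanishes along trajectories, so in the box it equals $E(\tau,z)\,dz$ for a smooth function $E$. Add to $A\,dx+B\,dy$ the form
\[
(z_k-z_{k+1})\,E(\tau,z)\,\chi_1'(\tau)\,\chi_2(z)\,d\tau,
\]
where $\chi_2$ is supported in $(-1,1)$ and equals $1$ near $0$. For large $k$, the function $\xi=x$ solves the modified equation along the entire closed curve. The added form is independent of $\xi$ and tends to zero in $C^1$, so its effect on $\mathcal K$ tends to zero uniformly. By Eq.~\eqref{curv}, this contradicts Lemma~\ref{holonomy}. Every limit set therefore consists of fixed points, and Theorem~\ref{bound}(a) follows.

\subsection{Nearly identical elements}

To construct periodic orbits, we perturb from $\gamma=0$. Write $K=-\kappa<0$. The divergence of Eq.~\eqref{polar} is
\begin{equation}
V=-\kappa\sigma_\phi-2\cosh s\sin\phi=D\sin\phi,\qquad D=\kappa e^{-s}\Sigma_x-2\cosh s .
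\label{div}
\end{equation}
On the real diameter,
\begin{equation}
D(s,0)=-\kappa\sigma_{\phi\phi}(s,0)-2\cosh s,\qquad
D(s,\pi)=\kappa\sigma_{\phi\phi}(s,\pi)-2\cosh s.
\label{Daxis}
\end{equation}

Given $s_0>0$, choose $\mu$ so that $h(s_0,0)=0$. At $\gamma=0$, the point $(s_0,0)$ is fixed. Its eigenvalues are nonzero and imaginary, because $h_s=\sinh s_0-\kappa\sigma_s>0$ there. The system is reversible under $(\phi,t)\mapsto(-\phi,-t)$, so this point is surrounded by a family of closed orbits.

Start one of them at $(s_+,0)$ with $s_+>s_0$, and let $(\delta s,\delta\phi)$ be the derivative of the solution with respect to $\gamma$. The quantity $I=\dot\phi\,\delta s-\dot s\,\delta\phi$ obeys $\dot I=VI+\dot\phi$ with $I(0)=0$, and $\oint V\,dt=0$ by symmetry. Solving for $I$ and integrating by parts, we find that the return map to $\phi=0$ displaces $s_+$ by
\begin{equation}
\frac{\gamma M}{h(s_+,0)}+O(\gamma^2),\qquad
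M=\oint\phi\,V\exp\Big(-\int_0^tV\,dt'\Big)\,dt .
\label{Mel}
\end{equation}
This is the usual Melnikov integral \cite{Perko}. Suppose $M>0$ on one orbit and $M<0$ on a larger orbit of the family. For small $\gamma>0$, the displacement is analytic in $s_+$ and changes from positive to negative between them, so there is a stable cycle.

\subsubsection{Sharpness of the threshold}

We can now prove Theorem~\ref{bound}(b). For $n\ge1$, the pulse $P_n$ is $C^2$, so $-\sigma_{\phi\phi}(s,0)\to-P_n''(0)=\Lambda$ as $s\to0$. If $\kappa\Lambda>2$, then $D(s_1,0)>0$ for some small $s_1$, while $D(s_2,0)<0$ for some large $s_2$.

Fix a small $\epsilon>0$. For each $s_0\in[s_1,s_2]$, with $\mu$ chosen as above, consider the orbit through $(s_0+\epsilon,0)$. Since $\phi V=D\,\phi\sin\phi$, we have $M>0$ at $s_0=s_1$ and $M<0$ at $s_0=s_2$. For small $\gamma>0$, the displacement is continuous in $s_0$ and has the same signs at the two ends. It vanishes for some $s_0$, which gives a periodic orbit.

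For $0<n<1$ we work at $\phi=\pi$, where
\begin{align*}
\sigma(s,\pi)&=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh s\,(1-\cos\psi)^n}{\cosh s-\cos\psi}\,d\psi,\\
\sigma_{\phi\phi}(s,\pi)&=\frac n{2\pi}\int_{-\pi}^\pi\frac{\sinh s\,\sin^2\psi\,(1-\cos\psi)^{n-1}}{(\cosh s-\cos\psi)^2}\,d\psi .
\end{align*}
The second formula follows from one integration by parts. Put $W=\cosh s-1$, substitute $\psi=st$, and let $s\to0$. We obtain
\begin{equation}
\frac{\sigma(s,\pi)}{W^n}\to\alpha:=\frac1\pi\int_{-\infty}^\infty\frac{|t|^{2n}\,dt}{1+t^2},\qquad
\frac{\sigma_{\phi\phi}(s,\pi)}{2nW^{n-1}}\to\beta:=\frac1\pi\int_{-\infty}^\infty\frac{|t|^{2n}\,dt}{(1+t^2)^2}.
\label{asym}
\end{equation}
Here we use dominated convergence, or Fatou's lemma when $n\ge\frac12$ and $\alpha=\infty$. Hence $D(s,\pi)\to+\infty$ for every $\kappa>0$. After the reflection \eqref{mirror}, the preceding argument applies. This completes the proof of Theorem~\ref{bound}.

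\subsection{Broad pulse}

\subsubsection{The cosine pulse}

We turn to Theorem~\ref{family}(a), where $\sigma=1+x$. By Theorem~\ref{bound}, we may assume $K<-2$. Set $k=-K-1>1$, $m=\mu+K$, and $z=kx-m$. Then
\begin{equation}
\dot z=-\gamma(z+m)+kzy,\qquad \dot y=-\gamma y+\tfrac12(1-x^2-y^2)-xz .
\end{equation}
If $m\ne0$, the line $z=0$ is crossed transversally in one direction only, so it meets no limit set. If $m=0$, the line is invariant, and its only compact invariant subset in the disk is a fixed point. By the symmetry $(x,z,m)\mapsto(-x,-z,-m)$, it suffices to study solutions that remain in $z>0$, allowing either sign of $m$.

Put $\nu=1/(2k)\in(0,\frac12)$ and $X=z^\nu/\nu$. Eliminating $y$ by means of $ky=\dot z/z+\gamma(1+m/z)$ gives the Li\'enard equation
\begin{equation}
\ddot X+f\dot X+G=0,\qquad
f=\frac\gamma k\Big[k+1-\frac{(k-1)m}{z}\Big],\qquad G=z^\nu g,
\label{lienard}
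\end{equation}
where
\[
2kg=\gamma^2\Big(k+1+\frac mz\Big)^2+(z+m)\big[(2k+1)z+m\big]-k^2(1+\gamma^2).
\]
Along solutions,
\begin{equation}
\frac d{dt}\Big(\frac{\dot X^2}2+\int G\,dX\Big)=-f\dot X^2,\qquad
\frac d{dt}\Big(\dot X+\int f\,dX\Big)=-G .
\label{lyap}
\end{equation}

If $m\le0$, then $f>0$, and the first identity gives convergence by LaSalle's principle. In particular, periodic orbits can lie on only one side of the line $z=0$. If $m>0$, then $g$ is strictly convex in $z$ and tends to $+\infty$ at $0$ and at $\infty$. If $g\ge0$, the second identity gives convergence. We may therefore assume that $m>0$ and that $g$ has two simple zeros $z_1<z_2$. The damping $f$ is increasing, and vanishes at $z_0=(k-1)m/(k+1)$.

For any $c>0$, the function $G-cf$ is a combination of powers of $z$ with exponents
\[
\nu-2<-1<\nu-1<0<\nu<\nu+1<\nu+2 .
\]
The coefficients have signs $+,+,+,-,*,+,+$, where $*$ is undetermined. There are exactly two sign changes. By Descartes' rule for real exponents,
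\begin{equation}
G-cf\text{ has at most two positive zeros, counted with multiplicity.}
\label{descartes}
\end{equation}

Consider a periodic orbit on which $z$ ranges over $[z_-,z_+]$. The sign of $\ddot X$ at the turning points gives $z_1<z_-<z_2<z_+$. By Eq.~\eqref{lyap},
\begin{equation}
\oint f\dot X^2dt=0,\qquad \oint G\,dt=0,
\label{averages}
\end{equation}
so $z_-<z_0<z_+$. The Floquet multiplier is $\exp(-\oint f\,dt)$. We show that $\oint f\,dt<0$.

\emph{Case $z_0\ge z_2$.} Let $c=\min_{z>z_0}G/f$ if $z_0>z_2$, and let $c=G'(z_0)/f'(z_0)$ if $z_0=z_2$. Then $c>0$, and $G-cf$ has a double zero. By \eqref{descartes}, it is positive everywhere else. Hence $c\oint f\,dt<\oint G\,dt=0$.

\emph{Case $z_0<z_2$.} The ratio $G/f$ runs from $0$ to $+\infty$ on each of $(z_1,z_0)$ and $(z_2,\infty)$. By \eqref{descartes}, it is strictly increasing on both. Following Coppel \cite{Coppel}, we use $F=\int_{z_0}^zf\,dX\ge0$ as a coordinate on each side of $z_0$. Let $\lambda_-(F)$ and $\lambda_+(F)$ be the values of $G/f$ on the left and on the right, and put $F_\pm=F(z_\pm)$. Then $\lambda_-$ is positive and decreasing. The function $\lambda_+$ is negative at first, and is increasing once it reaches zero.

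Take the half of the orbit on which $\dot X$ has sign $\varepsilon=\pm1$. Let $v_\pm(F)$ be the speed $|\dot X|$ on the two sides. Then
\[
(v_\pm^2/2)'=-\varepsilon v_\pm-\lambda_\pm,\qquad v_+(0)=v_-(0),\qquad v_\pm(F_\pm)=0,
\]
and over this half of the orbit
\begin{equation}
\int f\dot X^2dt=\int_0^{F_+}\!v_+\,dF-\int_0^{F_-}\!v_-\,dF,\qquad
\int f\,dt=\int_0^{F_+}\frac{dF}{v_+}-\int_0^{F_-}\frac{dF}{v_-}.
\label{halves}
\end{equation}

Set $\vartheta=\min(1,F_+/F_-)$ and $\tilde v(F)=\vartheta v_-(F/\vartheta)$. On $[0,\vartheta F_-]$, the difference $d=(v_+^2-\tilde v^2)/2$ is nonnegative at both ends. In the interior it satisfies
\[
d'+\frac{2\varepsilon}{v_++\tilde v}\,d=\vartheta\lambda_-(F/\vartheta)-\lambda_+(F).
\]
The coefficient of $d$ is integrable, since $|dF|/v_+=f\,dt$. The right side is initially positive and has at most one zero. After multiplication by a positive integrating factor, $d$ therefore increases strictly and then possibly decreases strictly. It follows that $v_+>\tilde v$ in the interior.

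If $\vartheta=1$, the first integral in Eq.~\eqref{halves} is positive on both halves, contrary to Eq.~\eqref{averages}. So $\vartheta F_-=F_+$, and
\[
\int_0^{F_-}\frac{dF}{v_-}=\int_0^{F_+}\frac{dF}{\tilde v}>\int_0^{F_+}\frac{dF}{v_+}.
\]
Again $\oint f\,dt<0$.

Every periodic orbit is thus hyperbolic and repelling. Each surrounds the fixed point at $z_2$ and no other. If there were two, a nonperiodic solution between them would have to approach a periodic orbit, which is impossible.

It remains to exclude limit sets made of fixed points and connecting orbits. The point at $z_2$ has positive determinant, so it is a node, focus, or center, and cannot belong to such a set. The set would have to be a homoclinic loop of the saddle at $z_1$. A loop cannot enter $z<z_1$, where $\ddot X<0$ at every turning point. Since $\int f\dot X^2dt=0$ along the loop, we get $z_0>z_1$, so the trace $-f(z_1)$ at the saddle is positive. A homoclinic loop of a saddle with positive trace is repelling \cite{Perko}, and so is not a forward limit set. This proves Theorem~\ref{family}(a).

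\subsubsection{Pulses broader than the cosine}

Let $0<n<1$. We first check that the constants in Eq.~\eqref{asym} satisfy
\begin{equation}
\beta^{n/(1-n)}(\alpha+n\beta)>1-n .
\label{ab}
\end{equation}
For $n\ge\frac12$ this holds because $\alpha=\infty$. For $n<\frac12$, we have $\alpha=1/\cos\pi n$ and $\beta=(\frac12-n)\alpha\ge1/\pi$. Use $1/(1-n)\le1+2n$, $\cos\pi n\le e^{-\pi^2n^2/2}$, and $\log(1+t)\ge0.8t$ on $[0,\frac1{16}]$. The logarithm of the left side of \eqref{ab} is then at least
\[
-1.15\,n(1+2n)+4.9\,n^2+0.4\,n(1-2n)>-n>\log(1-n).
\]

By \eqref{ab}, we can fix $c$ slightly below $\beta^{1/(1-n)}$ so that
\begin{equation}
\beta c^{\,n-1}>1,\qquad nc+\alpha c^n>1-n .
\label{choice}
\end{equation}
For small $\kappa=-K>0$, put $w_*=(n\kappa)^{1/(1-n)}$. Define $s_0$ and $\mu$ by
\[
\cosh s_0-1=cw_*,\qquad \mu=\kappa\sigma(s_0,\pi)+\cosh s_0 .
\]
As $\kappa\to0$, Eq.~\eqref{asym} gives $D(s_0,\pi)\to2\beta c^{\,n-1}-2$ and $(\mu-1)/w_*\to c+\alpha c^n/n$. Hence, for small $\kappa$,
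\begin{equation}
D(s_0,\pi)>0,\qquad \mu-1>\frac{1-n}{n}\,w_*=\max_{w\ge0}\,(\kappa w^n-w).
\label{two}
\end{equation}

Now set $\gamma=0$. Since $\dot q=-yq$, the zeros of the vector field lie on the unit circle or on the real diameter. On the circle, $\dot\phi=\mu-1+w-\kappa w^n$ with $w=1+\cos\phi$, which is positive by \eqref{two}. On the diameter, the zeros are the roots of
\[
\mu-\kappa\sigma(x)+\tfrac12(x+1/x).
\]
This function is strictly decreasing on $[-1,0)$ and on $(0,1]$, and it is positive at $x=1$. Its only root is therefore $x=-e^{-s_0}$.

This zero is the reflection of a center of the kind considered above, so it has positive determinant. For small $\gamma>0$, its continuation has trace $D\sin\phi=\gamma D/\sinh s>0$. Lemma~\ref{source} gives Theorem~\ref{family}(b).

\subsubsection{A ripple on the cosine}

To prove Theorem~\ref{ripple}, it suffices to take any sequence of pairs $(j,\eta)$ with $\eta j^2\le1$ and $\eta j^4\to\infty$, and show that the conclusion holds eventually. Put $\Omega=(\eta j^4)^{1/8}$, so that $\Omega\to\infty$ and $\Omega\le j^{1/4}$. Place the center at $s_0=\Omega^2/j^2$, and rescale by
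\[
s=s_0+\frac{\Omega}{j^2}X,\qquad \phi=\frac Yj,\qquad t=\frac j\Omega\,\tau .
\]
With $K=-2$, we have, uniformly for bounded $(X,Y)$,
\begin{align*}
h_s&=(\sinh s+2e^{-s})\cos\phi+2\eta je^{-js}\cos j\phi\to2,\\
h_\phi&=(2e^{-s}-\cosh s)\sin\phi+2\eta je^{-js}\sin j\phi=O(1/j).
\end{align*}
Since $h(s_0,0)=0$, the system at $\gamma=0$ satisfies
\begin{equation}
\frac{dX}{d\tau}=-\frac{j^3}{\Omega^2}\sinh s\sin\phi\to-Y,\qquad
\frac{dY}{d\tau}=\frac{j^2}{\Omega}\,h\to2X,
\end{equation}
with $C^1$ convergence on bounded sets.

Let $\rho$ range over a compact interval of $(0,\infty)$. The orbit through $(\rho/\sqrt2,0)$ converges uniformly to the ellipse on which $Y=\rho\sin\sqrt2\tau$. Far enough along the sequence it meets $Y=0$ twice, and is therefore closed by reversibility.

On these orbits $js\to0$, and Eq.~\eqref{div} gives
\[
\frac{V}{2\eta j}=e^{-js}\sin Y-\frac{\sinh s\sin\phi}{\eta j}
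=e^{-js}\sin Y+O(\Omega^{-6})\to\sin Y .
\]
Also $\oint|V|\,dt=O(\eta j^2/\Omega)\to0$, so the exponential in Eq.~\eqref{Mel} tends to $1$. Consequently
\begin{equation}
\frac{\Omega}{2\eta j}\,M\to\frac1{\sqrt2}\int_0^{2\pi}\rho\sin\psi\,\sin(\rho\sin\psi)\,d\psi=\sqrt2\,\pi\rho\,J_1(\rho).
\end{equation}
The Bessel function $J_1$ changes sign infinitely often. Choose $0<\rho_1<\dots<\rho_{2\ell}$ at which it is alternately positive and negative. Eventually $M$ has these same signs. For small $\gamma>0$ there is then a stable cycle between the orbits labeled $\rho_{2i-1}$ and $\rho_{2i}$, for each $i=1,\dots,\ell$. This proves Theorem~\ref{ripple}.

\subsubsection{A shifted cosine}

In Theorem~\ref{shift}, $\sigma=1+x\cos\theta_0+y\sin\theta_0$. Take $|\mu|$ large, with $\mu K\sin\theta_0<0$, and set $\gamma=0$. Again the zeros of the vector field lie on the unit circle or the real diameter. On the circle $\dot\phi=\mu+O(1)$, so there are none there. On the diameter, $\dot y=ux+\frac12(1+x^2)$ is strictly monotone, with one root $x\sim-1/(2\mu)$. The Jacobian at this root has determinant $\mu^2+O(|\mu|)>0$ and trace $Kx\sin\theta_0>0$. Lemma~\ref{source} gives the theorem.

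\subsection{Narrow pulse}

It remains to prove Theorem~\ref{family}(c). Write $\sigma=\sum_{k\ge0}p_ke^{-ks}\cos k\phi$, and define
\[
S_i=\sum_{k\ge1}k^ip_ke^{-ks_0},\qquad m_i=\frac{S_i}{S_2},\qquad
a=\sinh s_0,\qquad C=\cosh s_0,\qquad T=\frac aC .
\]
For the pulses considered here, $S_2>0$. Choose $\kappa=2C/S_2$, so that $D(s_0,0)=0$. Regard $h$ and $D$ as functions of $s$ and $w=1-\cos\phi$. Their derivatives at the center are
\begin{gather}
h_s=\kappa S_1+a,\qquad h_{ss}=-C,\qquad h_w=C,\nonumber\\
D_s=-(\kappa S_3+2a),\qquad D_{ss}=-3D_w=\kappa(S_4-S_2).
\label{derivs}
\end{gather}

On the orbit through $(s_0+\epsilon,0)$,
\[
s-s_0=\epsilon\cos\big(\sqrt{ah_s}\,t\big)+O(\epsilon^2),\qquad
\phi=\epsilon\sqrt{h_s/a}\,\sin\big(\sqrt{ah_s}\,t\big)+O(\epsilon^2).
\]
Since $V=O(\epsilon^2)$, Eq.~\eqref{Mel} becomes $M=\oint D\,\phi\sin\phi\,dt+O(\epsilon^5)$. Now $\oint h\,\phi\sin\phi\,dt=\oint\phi\sin\phi\,d\phi=0$. We may therefore replace $D$ by
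\[
\tilde D=D-\frac{D_s}{h_s}\,h=\tfrac12\tilde D_{ss}(s-s_0)^2+\tfrac12\tilde D_w\phi^2+O(\epsilon^3),
\]
where all derivatives are taken at the center. The averages of $\sin^2\cos^2$ and $\sin^4$ are $\frac18$ and $\frac38$. So the coefficient of $\epsilon^4$ in $M$ is a positive multiple of
\begin{align*}
a\tilde D_{ss}+3h_s\tilde D_w&=C(\kappa S_3+2a)\Big(3-\frac a{h_s}\Big)-\kappa^2S_1(S_4-S_2)\\
&=4C^2\Big[\frac{(m_3+T)(3m_1+T)}{2m_1+T}-m_1(m_4-1)\Big].
\end{align*}

Suppose that
\begin{equation}
(m_3+T)(3m_1+T)<m_1(m_4-1)(2m_1+T).
\label{crit}
\end{equation}
Then $M<0$ on a small orbit. Increase $\kappa$ slightly, adjusting $\mu$ to keep the center at $s_0$. The sign of $M$ on that orbit persists. But now $D(s_0,0)>0$, so $M>0$ on much smaller orbits. Hence there is a stable cycle for small $\gamma>0$.

We verify \eqref{crit} at $e^{-s_0}=\frac34$, where $T=\frac7{25}$. For the delta function, all $p_k$ with $k\ge1$ are equal. For $P_{17}$, they are proportional to $\binom{34}{17+k}$, so each $m_i$ is a ratio of two sums of seventeen rational numbers. The values, with decimals rounded, are
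\[
\begin{array}{c|ccc|cc}
 & m_1&m_3&m_4&\text{left side}&\text{right side}\\ \hline
\delta&1/7&73/7&145&7.59&11.64\\
P_{17}&0.351326&3.68683&16.4097&5.292&5.320
\end{array}
\]
Thus \eqref{crit} holds in both cases. As $n\to\infty$, the normalized Fourier coefficients of $P_n$ stay bounded and converge to those of $\delta$. The $m_i$ therefore converge as well, and \eqref{crit} holds for all large $n$. This completes the proof of Theorem~\ref{family}.

\section{Conclusion}

Within the Ott-Antonsen equations, the two conditions under which O'Keeffe and Strogatz \cite{OS} observed pulsations have different standing. Inhibition is necessary for every symmetric unimodal pulse peaked at $\theta=0$. In the original units its strength must exceed $2b/\Lambda$, and this is the exact threshold for periodic orbits throughout the family $(1+\cos\theta)^n$.

Narrowness is not necessary. The cosine pulse has no stable cycle at any parameter values, but stable cycles appear at suitable parameters if its exponent is lowered slightly, its peak is shifted slightly, or a small ripple is added. Hence no critical width separates the pulses that can pulsate from those that cannot.

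One part of the question in Ref.~\cite{OS} remains open. The smallest integer $n$ for which $P_n$ admits a stable cycle lies between $2$ and $17$, and we have not determined it. Doing so would require a global argument like our proof for $n=1$, but without the Li\'enard form on which that proof depends. We also do not know whether the exponent $4$ in Theorem~\ref{ripple} is optimal. Could all pulses sufficiently close to the cosine in $C^4$ be free of stable cycles?

\end{document}
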